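# The $d^{\pi/2}$ Threshold for Nonparametric Learning of ReLU Residual Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, He, Lyu and Cohen learn a residual unit $y=B[(Ax)^++x]$ on $\mathbb R^d$ by solving the linear inequalities $Cy\ge x$ for $C=B^{-1}$. They prove consistency for nonnegative $A$ and propose the same linear program (LP) for stacks of units. We determine how many samples it needs. Let the inputs be standard Gaussian, and let the hidden weights be independent copies of a nonconstant subgaussian variable $a$ with positive mean. Put
$$\alpha=\frac{\mathbb E a^2}{(\mathbb E a)^2},\qquad n_*=d^{\alpha}(\log d)^{2-3\alpha/2}.$$
For one unit, the solution set of the LP is unbounded with $o(n_*)$ samples and is a single point with $O(n_*)$ samples. For the folded Gaussian weights of the original experiments, $\alpha=\pi/2$. For two or more units, when $a$ has a bounded density, **no estimator** recovers the output layer to small constant error from $o(n_*)$ samples. The LP matches this bound up to a factor $(\log d)^{\alpha-1}$. For worst-case nonnegative weights, the LP needs exponentially many samples, and the output layer of a stack has minimax sample complexity $\Theta(d2^d)$. We also characterize the invertible signed matrices for which the LP is consistent.

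## 1 Introduction

Training a ReLU network is in general a nonconvex problem, so architectures whose weights can be found by convex programming are of particular interest. For such a program to be useful in high dimension, it must identify the weights from a moderate number of samples. Consistency alone does not guarantee this.

Residual networks (He et al., 2016) admit an especially simple program. A residual unit with a linear output layer computes $y=B[(Ax)^++x]$. Wang, He, Lyu and Cohen (2022), henceforth WHLC, observed that $B^{-1}y-x$ is always nonnegative. They therefore estimate $B^{-1}$ by any matrix $C$ that satisfies $Cy\ge x$ on the sample. They prove strong consistency for nonnegative, nondegenerate $A$ under every input distribution of full support.

Their work points to three improvements. They argue that the LP escapes the exponential sample size of a naive regression method. They ask whether nonnegativity can be relaxed. They also propose an extension to deeper networks.

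In this paper, we find the limits of all three. The obstruction is that the hidden vector $(Ax)^++x$ almost always lies in one halfspace. On samples deep inside that halfspace, the LP has slack in a common direction, and every later unit acts linearly. The sample complexity is set by the frequency of the remaining samples, which we compute.

### 1.1 Related Work

The only previous finite-sample analysis of this LP that we know is in WHLC (Appendix I). For bounded inputs, it bounds the diameter of the solution set in terms of distributional parameters whose dependence on $d$ is left open. Ge et al. (2019) and Bakshi et al. (2019) recover two-layer networks with full-rank output layers by other methods. Wang, Hua, Candès and Pilanci (2022) show that a different convex program recovers a planted linear model once $n>2d$.

Our one-unit problem is closely tied to whether a random convex hull contains the origin. For symmetric distributions in general position, this takes about $2d$ points (Wendel, 1962). If the origin has halfspace depth $p$, Hayakawa et al. (2021) show that it takes between $1/(2p)$ and $(3d+1)/p$ points. These general bounds leave a factor of $d$, which we close for residual features. The power $d^{1-\alpha}$ in our analysis is familiar from orthant probabilities of equicorrelated Gaussians (see Pinasco et al., 2021).

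Identifiability of deep ReLU networks has been studied by, among others, Bona-Pellissier et al. (2022), Grigsby et al. (2023) and Grillo and Montúfar (2026). It is well known that a fully active layer can be merged with the next linear map. We quantify how much of this ambiguity survives on a random sample, where the layer is not always fully active.

Our one-unit lower bound follows the small-ball approach of Mendelson (2015), with an offset in the spirit of Liang et al. (2015). It also uses a deviation inequality of Paouris and Valettas (2018). The upper bounds use $\varepsilon$-nets (Haussler and Welzl, 1987; Blumer et al., 1989).

### 1.2 Main Results

In Theorem 4.1, we show that the LP for one random unit has sample complexity $\Theta(n_*)$. For folded Gaussian weights this is
$$\Theta\!\left(d^{\pi/2}(\log d)^{2-3\pi/4}\right).$$
The weights may have both signs. Only their first two moments enter the exponent.

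In Theorem 5.1, we show that $n_*$ is a lower bound for every estimator once a second unit is added. Each sample supplies $d$ real numbers and the network has $O(d^2)$ parameters, so parameter counting would suggest $O(d)$ samples. Theorem 5.2 shows that the LP attains the exponent $\alpha$ at every fixed depth. For the output layer of a random stack, it can therefore be improved by at most a power of $\log d$.

For fixed weights, Theorem 3.1 replaces nonnegativity by a necessary and sufficient condition. Theorems 3.2 and 5.4 give exponential lower bounds with nonnegative weights. In the worst case over stacks, the naive regression method is optimal up to a constant factor.

**Roadmap:** Section 2 sets up the model, and Section 3 treats fixed weights. Sections 4 and 5 treat one unit and stacked units. Section 6 compares the results with published experiments. Complete proofs are in the appendices.

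## 2 Preliminaries

**Notation.** Inequalities between vectors and the map $v\mapsto v^+$ are coordinatewise. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for a basis vector, and $\mathbf 1$ for the all-ones vector. The matrix $P$ is the orthogonal projection onto $\mathbf 1^\perp$. We put
$$\bar v=\mathbf 1\cdot v/\sqrt d,\qquad L=\sqrt{2\log d},\qquad \Psi(t)=\Pr(\mathcal N(0,1)>t).$$
The positive constants $c,K$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on the weight law, the depth, and parameters declared fixed. In asymptotic statements $d$ is sufficiently large, and "with high probability" means with probability $1-o(1)$.

**Models, Assumptions and Conditions.** A stack of $T$ units computes
$$r_0=x,\qquad r_l=r_{l-1}+(A_lr_{l-1})^+\quad(1\le l\le T),\qquad y=Br_T. \tag{1}$$
All matrices are $d\times d$, and $B$ is invertible. We write $A=A_1$, $h=(Ax)^+$ and $z=r_1=x+h$. Given $n$ independent noiseless samples, the solution set of the LP is
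$$\mathcal S_n=\{C:\ Cy^{(i)}\ge x^{(i)}\text{ for all }i\le n\}.$$
It contains $B^{-1}$. It is also the set of optimal matrices for the quadratic program of WHLC, and for the outermost program of their multi-layer proposal (their Appendix C).

If $v$ is row $j$ of $CB-I$, the constraints on that row read
$$v\cdot r_T^{(i)}+\big(r_T^{(i)}-x^{(i)}\big)_j\ge0\qquad(i\le n). \tag{2}$$
The second term is nonnegative. Hence $\mathcal S_n$ is unbounded whenever some $v\neq0$ has $v\cdot r_T^{(i)}\ge0$ for all $i$.

We measure error by
$$\operatorname{err}(C)=\|CB-I\|_F/\sqrt d.$$
For orthogonal $B$, this is the relative Frobenius error of $C^\top$ as an estimate of $B$.

**Condition 2.1 (random weights).** The depth $T$ is fixed. The entries of $A_1,\dots,A_T$ are i.i.d. from a fixed subgaussian law with mean $\mu>0$ and variance $\sigma^2>0$. The inputs are $\mathcal N(0,I_d)$ and independent of the weights.

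Under this condition we put
$$\beta=\sigma^2/\mu^2,\qquad \alpha=1+\beta,\qquad n_*=d^\alpha(\log d)^{2-3\alpha/2}.$$
The lower bounds against all estimators use one more condition.

**Condition 2.2 (diffuse prior).** The weight law has a bounded density. The matrix $B$ is independent of the hidden weights and the inputs, and its law is invariant under right multiplication by orthogonal matrices.

The weights in the experiments of WHLC, folded Gaussian $A$ and Gaussian $B$, meet both conditions. A uniformly random orthogonal $B$ is also allowed.

## 3 Warm-Up: Fixed Weights

We first ask when the LP works with unlimited data.

**Theorem 3.1 (consistency, signed weights).** *Let $T=1$, let $A$ be any invertible matrix, and let the input distribution have support $\mathbb R^d$. Suppose that*
$$\text{for every }j\text{ there is }\eta\ge0\text{ with }\eta_j=0\text{ and }(I+A)\eta>0. \tag{3}$$
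*Then, almost surely, $\mathcal S_n=\{B^{-1}\}$ for all large $n$. If (3) fails, some fixed $C\ne B^{-1}$ lies in every $\mathcal S_n$.*

For $A\ge0$, property (3) says that every row has a positive off-diagonal entry: take $\eta=\mathbf 1-e_j$. This is the uniqueness condition of WHLC. For i.i.d. subgaussian weights with negative mean, the proof shows that with high probability $\mathcal S_n$ is unbounded for every $n$.

Even when it is consistent, the LP can need exponentially many samples.

**Theorem 3.2 (exponential lower bound, LP).** *Let the inputs be standard Gaussian, and let $A$ be a fixed matrix with rows $a_k$. At any depth,*
$$\Pr(\mathcal S_n\text{ is bounded})\le n\exp\!\left(-\frac{(\sum_k\|a_k\|)^2}{4\pi d\,(1+\|A\|)^2}\right).$$

Let $\Pi$ be the cyclic shift of the coordinates. It is nonnegative and orthogonal, and it satisfies all the assumptions of WHLC on $A$. For $A=\Pi$, the bound is $ne^{-d/(16\pi)}$. For nonconstant centered i.i.d. subgaussian weights, the bound is $ne^{-cd}$ with high probability, since $\sum_k\|a_k\|\asymp d^{3/2}$ and $\|A\|\lesssim\sqrt d$. Among such random weights, only those with positive mean can give a polynomial sample size.

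## 4 Sample Complexity: One Unit

**Theorem 4.1 (threshold, one unit).** *Assume Condition 2.1 with $T=1$.*

*a) For every $n$, the set $\mathcal S_n$ is unbounded with probability at least $1-K\sqrt{n/n_*}$.*

*b) If $n\ge Kn_*$, then $\mathcal S_n=\{B^{-1}\}$ with high probability.*

In case b), the whole unit is recovered exactly. We know $h^{(i)}=B^{-1}y^{(i)}-x^{(i)}$, and each row of $A$ is determined by $d$ samples on which its neuron is active.

The rest of this section explains the proof, which is in Appendices B and C.

### 4.1 The Level of a Sample

The positive mean gives all neurons a common factor $g=\bar x$. Given $g$, neuron $k$ has pre-activation close to $\sigma\sqrt d(\xi_k-\tau)$, where $\xi_k$ is standard Gaussian and $\tau=-g/\sqrt\beta$.

**Definition 4.2 (level).** The level of an input is $u=d\,\Psi(\tau)/L^2$. We write $q=\Pr(u\le1)$.

At a level of constant order, about $uL^2$ neurons are active, with average output about $\sigma\sqrt d/L$. The skip connection contributes $g\approx-\sigma L/\mu$ to $\bar z$. Thus
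$$\bar z\approx\sigma L\,(u-1/\mu).$$
Only samples of level $O(1)$ are likely to obstruct the direction $v=\mathbf 1$ in (2). Their frequency is of order $q\asymp d/n_*$. Theorem 4.1 says that order $d$ such samples are necessary and sufficient.

### 4.2 Counting Low Samples

For sufficiency, we show that each direction $v$ violates (2) on a constant fraction of the samples of bounded level. A VC bound handles all directions at once.

Necessity is harder, because one low sample can rule out $v=\mathbf 1$. We must show that some other direction survives $o(d)$ low samples together with all the higher ones. By duality, the alternative is a relation $\sum_i\lambda_iz^{(i)}=0$ with $\lambda\ge0$. Summing its coordinates shows that high levels carry little weight.

We then condition on the inputs, which makes the $d$ coordinates of the relation independent. The ReLU term has the same mean in every coordinate, while the skip term varies across coordinates. Weights concentrated on few samples cannot make the two cancel.

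## 5 Sample Complexity: Stacked Units

With a second unit, the same threshold constrains every method. An *estimator* is any measurable, possibly randomized, function of the samples.

**Theorem 5.1 (lower bound, all estimators).** *Assume Conditions 2.1 and 2.2 with $T\ge2$. There is a constant $\varepsilon_0>0$ such that every estimator $\hat C$ satisfies*
$$\Pr\big(\operatorname{err}(\hat C)\le\varepsilon_0\big)\le Kn/n_*+o(1).$$
*This holds even if the estimator is given $A_1,\dots,A_{T-1}$.*

**Theorem 5.2 (upper bound, LP).** *Assume Condition 2.1 with $T\ge2$. If $n\ge Kn_*(\log d)^{\alpha-1}$, then with high probability every $C\in\mathcal S_n$ has $\operatorname{err}(C)\le9\sqrt{(\log d)/d}$.*

A sample of high level typically activates every neuron after the first unit. Its label then depends on the last two matrices only through $B(I+A_T)$. The next lemma shows that a small multiple of $d$ exceptional samples cannot separate the two factors.

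**Lemma 5.3 (hidden rotation).** *Fix vectors $s^{(1)},\dots,s^{(n)}$ and an index set $\mathcal I$ with $|\mathcal I|\le d/4$. Let $W$ have i.i.d. entries from the weight law, assume Condition 2.2, and put $y^{(i)}=B[s^{(i)}+(Ws^{(i)})^+]$. There is $\varepsilon_0>0$, depending only on the weight law, such that every estimator based on these labels satisfies*
$$\Pr\big(\operatorname{err}(\hat C)\le\varepsilon_0,\text{ and }Ws^{(i)}\ge0\text{ for all }i\notin\mathcal I\big)=o(1).$$
*The bound is uniform in $n$, the vectors, the index set and the estimator.*

If $I+W$ were a centered Gaussian matrix, a random rotation fixing the exceptional samples could be inserted between the factors undetected. The chance of guessing that rotation to accuracy $\varepsilon$ is at most $(K\varepsilon)^{cd^2}$. For small $\varepsilon$, this survives a change of measure to the true weight law.

The lemma also settles the worst case.

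**Theorem 5.4 (worst-case nonnegative weights).** *Let the inputs be standard Gaussian. Let $T=2$, let $A_2$ have i.i.d. folded Gaussian entries, and let $B$ be uniformly random orthogonal. Every estimator has $\operatorname{err}(\hat C)>\varepsilon_0$ with high probability in each of the following cases:*

*a) $A_1=\Pi$ and $n\le e^{cd}$;*

*b) $A_1=\lambda\Pi$ for a sufficiently large $\lambda=\lambda(d)$, and $n\le d2^d/8$.*

Conversely, $2d2^d$ samples include $d$ linearly independent inputs in the negative orthant with high probability. For nonnegative weights, these inputs satisfy $y=Bx$ at any depth, so they determine $B$. This is the warm-up regression method of WHLC. The minimax sample complexity of recovering the output layer of two nonnegative units is therefore $\Theta(d2^d)$.

## 6 Comparison with Published Experiments

WHLC (Appendix J) make a fraction $p$ of the folded Gaussian weights negative and run the LP with $d=16$ and $n=512$. Independent sign flips with $p<1/2$ give
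$$\alpha=\frac{\pi}{2(1-2p)^2}.$$

| $p$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| $\alpha$ | 1.57 | 2.45 | 4.36 | 9.82 | 39.3 |
| $n_*$ at $d=16$, rounded | 54 | 160 | 1700 | $1.5\cdot10^6$ | $10^{22}$ |
| LP prediction error in WHLC | 0.092 | 0.099 | 5.22 | 18.3 | $\infty$ |

The reported error jumps where $n_*$ passes the sample size. Their LP also fails at every tested $p\ge1/2$, in agreement with Section 3. This comparison is only qualitative: our constants are unspecified, the dimension is small, and their inputs are not Gaussian.

## 7 Conclusion

For random weights with positive mean, the sample complexity of the nonparametric LP has exponent $\mathbb Ea^2/(\mathbb Ea)^2$. For stacked units, no estimator of the output layer has a smaller exponent. Nonnegativity is neither necessary nor sufficient for a polynomial sample size.

**Limitations and Future Work.** The one-unit lower bounds concern the solution set $\mathcal S_n$. They do not exclude a better estimator, including one that selects a special point of that set. For stacks, our bounds differ by a factor $(\log d)^{\alpha-1}$, and they concern recovery of the output layer rather than prediction. All quantitative results assume Gaussian inputs.

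## References

- A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. arXiv:2206.07424, 2022.
- R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.
- J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
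- K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. CVPR, 2016.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.
- D. Pinasco, E. Smucler, I. Zalduendo. Orthant probabilities and the attainment of maxima on a vertex of a simplex. *Linear Algebra Appl.*, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, Y. Hua, E. Candès, M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.
- Z. Wang, L. He, C. Lyu, S. B. Cohen. Nonparametric learning of two-layer ReLU residual units. *TMLR*, 2022. arXiv:2008.07648.
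- J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

## Appendices

- Appendix A proves the results for fixed weights.
- Appendix B develops estimates for levels.
- Appendix C proves the threshold for one unit.
- Appendix D proves the results for stacked units.

We use standard Gaussian and subgaussian concentration (Vershynin, 2018) and two further results.

**Convex deviation inequality** (Paouris and Valettas, 2018). If $f$ is a convex, square-integrable function of a standard Gaussian vector, then
$$\Pr\big(f<\mathbb Ef-t\sqrt{\operatorname{Var}f}\big)\le e^{-ct^2}\qquad(t>1),$$
where $c$ is an absolute constant.

**Net theorem** (Blumer et al., 1989). Consider a family of sets of VC dimension at most $d$, each of probability at least $\gamma$. With probability at least $1-\delta$, a sample of size $O(\gamma^{-1}[d\log(2/\gamma)+\log(1/\delta)])$ meets every set in the family.

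## A Fixed Weights

**Proof of Theorem 3.1.** Assume (3), and fix $j$ and $v\ne0$. We claim that some $x$ has $(Ax)_j<0$ and $v\cdot z<0$.

Otherwise, by continuity, $v\cdot z\ge0$ whenever $(Ax)_j\le0$. Put $t=Ax$ and $p=-A^{-\top}v\neq0$. Then
$$\sum_k(v_kt_k^+-p_kt_k)\ge0\quad\text{whenever }t_j\le0.$$
Taking $t=-e_k$ gives $p\ge0$. Taking $t=e_k$ for $k\ne j$ gives $((I+A)^\top p)_k=p_k-v_k\le0$. The vector $\eta$ from (3) now satisfies $0<p^\top(I+A)\eta\le0$, a contradiction.

The two strict inequalities in the claim persist under small changes of $v$ and $x$. By compactness of the sphere, there are finitely many nonempty open sets such that, for each $j$ and each unit $v$, both inequalities hold throughout one of them. Almost surely, each of these sets eventually contains a sample. Then (2) forces every row of $CB-I$ to vanish.

Now suppose that (3) fails at $j$. Ville's theorem of the alternative gives $p\ge0$, $p\ne0$, with $((I+A)^\top p)_k\le0$ for all $k\ne j$. Scale $p$ so that $(I+A)^\top p\le e_j$, and put $v=-A^\top p\ne0$. Then $e_j+v\ge p\ge0$. For every $x$,
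$$(e_j+v)\cdot(Ax)^+\ge p\cdot Ax=-v\cdot x.$$
This is (2), so $(I+e_jv^\top)B^{-1}$ is always feasible. ∎

For weights with negative mean, $(I+A)^\top\mathbf 1<0$ with high probability. The last display then applies to $p=t\mathbf 1$ for every $t>0$, so $\mathcal S_n$ is unbounded.

**Proof of Theorem 3.2.** The function $x\mapsto\mathbf 1\cdot z$ has mean $\sum_k\|a_k\|/\sqrt{2\pi}$ and Lipschitz constant at most $\sqrt d(1+\|A\|)$. Gaussian concentration bounds $\Pr(\mathbf 1\cdot z<0)$ by the stated exponential. Since $r_T\ge z$, the set $\mathcal S_n$ is unbounded unless some sample has $\mathbf 1\cdot z<0$. A union bound finishes the proof. ∎

## B Estimates for Levels

Assume Condition 2.1. Let $m(t)=\mathbb E(\xi-t)^+$ for a standard Gaussian $\xi$, so that $m'=-\Psi$. We use these elementary facts.

- On $[0,\infty)$, the hazard rate $H=-(\log\Psi)'$ satisfies $H(t)\asymp1+t$.
- On $[1/2,\infty)$, we have $m(t)\asymp\Psi(t)/t$ and $\mathbb E[((\xi-t)^+)^2]\le2\Psi(t)/t^2$.
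- As $t\to\infty$, we have $\Psi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ and $m(t)\sim\Psi(t)/t$.

**Lemma B.1 (law of the level).**

*a) We have $q\asymp d/n_*$. If $t=d^{o(1)}$, then $\Pr(u\le t)\sim qt^\beta$.*

*b) There is a constant $b>0$ with $\mathbb E(1+u)^{-b}\lesssim q$.*

*c) For fixed $t>0$, we have $\mathbb E[g^2;\,u\le t]\lesssim qL^2$.*

*Proof.* Define $\vartheta(t)$ by $d\,\Psi(\vartheta(t))=tL^2$. Then $\Pr(u\le t)=\Psi(\sqrt\beta\,\vartheta(t))$. If $t=d^{o(1)}$, then $\vartheta(t)\sim L$, and so
$$\Pr(u\le t)\sim c_\beta L^{\beta-1}(tL^2/d)^\beta.$$
In particular, $q\asymp L^{3\beta-1}d^{-\beta}\asymp d/n_*$. This proves a). Part c) follows from $\mathbb E[g^2\mid g\le-s]\le s^2+2$ for $s\ge0$.

For b), choose $b_0$ with $\sqrt\beta H(\sqrt\beta s)\le b_0H(s)$ for all $s\ge0$. Integrating from $\vartheta(t)$ to $\vartheta(1)$ gives $\Pr(u\le t)\le qt^{b_0}$ for $1\le t\le d/(2L^2)$. At the right endpoint the probability is $1/2$. Hence $\Pr(u\le t)\le2qt^{b_0}$ for all $t\ge1$. Summing over dyadic ranges gives b) with $b=b_0+1$. ∎

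For the rows $a_k$ of $A$, put $\mu_k=\mathbf 1\cdot a_k/d$ and $\sigma_k=\|Pa_k\|/\sqrt d$. Call $A$ *regular* if
$$|\mu_k-\mu|,\ |\sigma_k-\sigma|\le d^{-1/3}\ \text{ for all }k,\qquad\|AP\|\le K\sqrt d.$$
Note that $AP=(A-\mu\mathbf 1\mathbf 1^\top)P$. Bernstein's inequality and the subgaussian operator norm bound show that $A$ is regular except with probability $e^{-cd^{1/3}}$.

A subscript $g$ denotes conditioning on $g$ and the weights. The remaining randomness is $x^\perp=Px$, which is independent of $g$.

**Lemma B.2 (one unit at a given level).** *Let $A$ be regular.*

*a) Uniformly for $1\le\tau\le2L$, all $k$ and all $v$,*
$$\Pr\nolimits_g(h_k>0)\le\frac{2uL^2}{d},\qquad \mathbb E_gh_k=(1+O(d^{-1/4}))\,\sigma\sqrt d\,m(\tau),$$
$$\mathbb E_gh_k^2\lesssim\frac{uL^2}{\tau^2},\qquad\operatorname{Var}_g(v\cdot h)\lesssim\frac{uL^2}{\tau^2}\|v\|^2.$$

*b) There are constants $c_0,u_0>0$ such that, with*
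$$w=c_0\sqrt d\,(1+u),$$
*we have $\Pr_g(\mathbf 1\cdot z<Lw)\le d^{-cu}$ whenever $u\ge u_0$.*

*c) For fixed $p\ge1$ and $|g|\le d^{1/5}$, we have $(\mathbb E_g\|z\|^p)^{1/p}\lesssim\sqrt d\,(1+u)^{3/4}$.*

*Proof.* a) We have the identity
$$h_k=\sigma_k\sqrt d\,(\xi_k-\tau_k)^+,\qquad\xi_k=\frac{a_k\cdot x^\perp}{\sigma_k\sqrt d},\qquad\tau_k=-\frac{\mu_kg}{\sigma_k}.$$
Each $\xi_k$ is standard Gaussian, and $|\tau_k-\tau|\lesssim Ld^{-1/3}$. The logarithmic derivatives of $\Psi$ and $m$ are $O(L)$ on $[1/2,3L]$. Replacing $\tau_k$ by $\tau$ therefore changes these functions by a factor $1+O(d^{-1/4})$. The first three estimates follow.

The correlation matrix $R$ of $(\xi_k)$ satisfies $\|R\|\lesssim1$ by regularity. For $\nu\ge1$, the Schur product theorem gives
$$\|R\|I-R^{\circ\nu}=(\|R\|I-R)\circ R^{\circ(\nu-1)}\succeq0,$$
where $\circ$ is the entrywise product. Let $\gamma_{k\nu}$ be the coefficients of $h_k$ in the orthonormal Hermite polynomials of $\xi_k$. Then
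$$\operatorname{Var}_g(v\cdot h)=\sum_{\nu\ge1}\sum_{k,k'}v_k\gamma_{k\nu}\,v_{k'}\gamma_{k'\nu}\,R_{kk'}^{\nu}\le\|R\|\sum_kv_k^2\operatorname{Var}_gh_k.$$
This gives the fourth estimate.

b) First let $\tau\ge1$ and $u\ge1$, so that $\tau\le\vartheta(1)\le L$. The function $f=\mathbf 1\cdot h$ is convex in $x^\perp$. By a),
$$\mathbb E_gf\asymp\sqrt d\,uL^2/\tau\ge\sqrt d\,Lu,\qquad(\mathbb E_gf)^2/\operatorname{Var}_gf\gtrsim uL^2.$$
The convex deviation inequality gives $\Pr_g(f<\mathbb E_gf/2)\le d^{-cu}$. Also $\mathbf 1\cdot x\ge-\sqrt{\beta d}\,L$. This proves the claim for $\tau\ge1$ and a large enough $u_0$.

For fixed $x^\perp$, the sum $\mathbf 1\cdot z$ increases with $g$, because every $\mu_k$ is positive. For $\tau<1$, the level exceeds its value at $\tau=1$ by a factor of at most $1/\Psi(1)$. The claim thus extends to $\tau<1$ after decreasing $c_0$ and $c$.

c) The vector $z$ is $O(\sqrt d)$-Lipschitz in $x^\perp$, and $\mathbb E_g\|x\|\lesssim\sqrt d$. By Gaussian concentration, it suffices to bound $\mathbb E_g\|h\|$.

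- If $1\le\tau\le\vartheta(1)$, then $\mathbb E_g\|h\|^2\lesssim du(L/\tau)^2\lesssim du^{3/2}$. The last step holds because either $\tau\ge L/2$ or $u\ge\sqrt d$.
- If $\tau>\vartheta(1)$, monotonicity of each $h_k$ in $g$ gives $\mathbb E_g\|h\|\lesssim\sqrt d$.
- If $\tau<1$, then $u\asymp d/L^2$, and
$$\mathbb E_g\|h\|\le|g|\,\|A\mathbf 1\|/\sqrt d+\|AP\|\sqrt d\lesssim d^{6/5}\lesssim\sqrt d\,u^{3/4}.\qquad∎$$

We now average over the level and the weights. Note that $w$ depends only on $g$.

**Lemma B.3 (exceptional samples).** *There is a constant $p\ge2$ such that the following hold.*

*a) $\Pr(\mathbf 1\cdot z<Lw)\lesssim q$ and $\mathbb E[((w-\mathbf 1\cdot z/L)^+)^2]\lesssim dq$.*

*b) $\mathbb E\big[w^{2-p}(\|z\|+\sqrt d)^p\big]\lesssim dq$.*

*c) For fixed $\Gamma>0$, we have $\Pr(\mathbf 1\cdot z\le\Gamma L\|z\|)\lesssim q$.*

*Proof.* a) Since $h\ge0$, we have
$$(w-\mathbf 1\cdot z/L)^+\le w+\sqrt d\,|g|/L.$$
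Fix a constant $u_1\ge u_0$. By Lemma B.1, the event $u\le u_1$ contributes $O(q)$ to the probability and $O(dq)$ to the second moment.

The event $\{u>u_1,\ \mathbf 1\cdot z<Lw\}$ has probability at most $d^{-cu_1}+e^{-cd^{1/3}}$ by Lemma B.2b. The right side of the display has fourth moment $O(d^6)$. Choose $u_1$ large and apply Cauchy–Schwarz.

b) On the event that $A$ is regular and $|g|\le d^{1/5}$, Lemma B.2c bounds the conditional expectation by $Kd(1+u)^{2-p/4}$. Take $p=4(b+2)$ and use Lemma B.1b.

The complementary event has probability at most $e^{-cd^{1/3}}$. The integrand has second moment $d^{O(1)}$, because $w\ge c_0\sqrt d$ and $\|z\|\le(1+\|A\|_F)\|x\|$. By Cauchy–Schwarz, this event contributes $o(dq)$.

c) The event implies $\mathbf 1\cdot z<Lw$ or $\Gamma\|z\|\ge w$. The first is covered by a). By b) and $w^2\gtrsim d$, the second has probability at most $\Gamma^p\,\mathbb E(\|z\|/w)^p\lesssim q$. ∎

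## C The Threshold for One Unit

### C.1 Lower Bound

Let $\Lambda=\{\lambda\in\mathbb R^n:\lambda\ge0,\ \|\lambda\|\le1\}$. For every vector $s$, we have $\sup_{\lambda\in\Lambda}s\cdot\lambda=\|s^+\|$.

**Lemma C.1 (symmetrization with an offset).** *Let $F$ be an integrable random matrix with $n$ columns and independent rows. Fix $\mathbf w\in\mathbb R^n$, and define*
$$\Delta(F)=\sup_{\lambda\in\Lambda}\big(\mathbb E\|F\lambda\|_1-\|F\lambda\|_1-\mathbf w\cdot\lambda\big)\ge0.$$
*Then $\mathbb E\Delta(F)\le\mathbb E\|(2F^\top\epsilon-\mathbf w)^+\|$, where $\epsilon$ is an independent vector of uniform signs.*

*Proof.* Introduce an independent copy of $F$, symmetrize row by row, and split the offset equally between the two copies. This gives
$$\mathbb E\Delta(F)\le\mathbb E\sup_{\lambda\in\Lambda}\Big(2\sum_k\epsilon_k|(F\lambda)_k|-\mathbf w\cdot\lambda\Big).$$
The absolute values can be removed one at a time, as in Meir and Zhang (2003). Indeed, for any bounded functions $f$ and $\rho$, symmetry in $\lambda,\lambda'$ gives
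$$\sup_{\lambda,\lambda'}\big(|f(\lambda)|-|f(\lambda')|+\rho(\lambda)+\rho(\lambda')\big)\le\sup_{\lambda,\lambda'}\big(f(\lambda)-f(\lambda')+\rho(\lambda)+\rho(\lambda')\big).$$
The two sides are twice the averages over one sign, with and without the absolute value. The supremum that remains is $\|(2F^\top\epsilon-\mathbf w)^+\|$. ∎

**Proof of Theorem 4.1a.** Let $X$ and $Z$ have columns $x^{(i)}$ and $z^{(i)}$. Let $\mathbf w$ list the values of $w$ on the samples. Define
$$G_{ki}=x^{(i)}_{2k}-x^{(i)}_{2k-1}\qquad(k\le\lfloor d/2\rfloor).$$
The entries of $G$ are independent $\mathcal N(0,2)$ variables, independent of $\mathbf w$. Given $X$, the rows of $Z$ are independent and $\mathbf w$ is fixed.

Define $\Delta(G)$ conditionally on $\mathbf w$, and $\Delta(Z)$ conditionally on $X$. Also put
$$\Delta_0=\|(\mathbf w-Z^\top\mathbf 1/L)^+\|.$$
We first show that
$$\mathbb E\Delta_0,\ \mathbb E\Delta(G),\ \mathbb E\Delta(Z)\lesssim\sqrt{ndq}. \tag{4}$$
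For $\Delta_0$, this follows from Lemma B.3a and Jensen's inequality. For the others, use $((s-w)^+)^2\le w^{2-p}|s|^p$. Khintchine's inequality and Lemma B.3b give
$$\mathbb E[((2\epsilon\cdot z-w)^+)^2]\lesssim\mathbb E[w^{2-p}\|z\|^p]\lesssim dq.$$
The same bound holds for a column of $G$, whose signed sum is Gaussian with variance at most $d$ and is independent of $w$. Lemma C.1 and Jensen's inequality now give (4).

The rows of $A$ are identically distributed. Hence, for each fixed $\lambda$, we have $\mathbb E[Z\lambda\mid X]=X\lambda+t\mathbf 1$ for some scalar $t$. Pairing coordinates and using Jensen's inequality,
$$\|G\lambda\|_1\le\|X\lambda+t\mathbf 1\|_1\le\mathbb E\big[\|Z\lambda\|_1\mid X\big].$$
For a unit vector $\lambda$, we also have $\mathbb E\|G\lambda\|_1=2\lfloor d/2\rfloor/\sqrt\pi\ge d/2$. The definitions of $\Delta(G)$ and $\Delta(Z)$ therefore give, simultaneously for all unit $\lambda\ge0$,
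$$d/2\le\|Z\lambda\|_1+2\,\mathbf w\cdot\lambda+\Delta(G)+\Delta(Z). \tag{5}$$

Suppose that $\mathcal S_n$ is bounded. Then no $v$ satisfies $Z^\top v>0$. By Gordan's theorem, $Z\lambda=0$ for some unit $\lambda\ge0$. For this $\lambda$,
$$\mathbf w\cdot\lambda=(\mathbf w-Z^\top\mathbf 1/L)\cdot\lambda\le\Delta_0.$$
So (5) gives $d/2\le2\Delta_0+\Delta(G)+\Delta(Z)$. By (4) and Markov's inequality, this has probability $O(\sqrt{nq/d})=O(\sqrt{n/n_*})$. ∎

### C.2 Upper Bound

**Lemma C.2 (nets inside a rare event).** *Fix $\gamma>0$. Let $E'\subseteq E$ be sets of inputs, let $f:\mathbb R^d\to\mathbb R^d$ be continuous, and let $\mathcal V$ be a set of vectors with*
$$\Pr(x\in E',\ v\cdot f(x)<0)\ge\gamma\Pr(E)\qquad(v\in\mathcal V).$$
*If $n\Pr(E)\ge Kd$, then with probability at least $1-2e^{-d}$, every $v\in\mathcal V$ has a sample $x^{(i)}\in E'$ with $v\cdot f(x^{(i)})<0$.*

*Proof.* By the Chernoff bound, at least $Kd/2$ samples fall in $E$, except with probability $e^{-d}$. The sets in question are preimages of homogeneous halfspaces, intersected with a fixed set. Their VC dimension is at most $d$. Apply the net theorem to the law conditioned on $E$. ∎

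**Proof of Theorem 4.1b.** Fix a regular $A$. For a unit vector $v$, put $s=L\bar v$.

Let $u$ range over a fixed compact subset of $(0,\infty)$. Then $\tau\sim L$, $g\sim-\sigma L/\mu$ and $m(\tau)\sim uL/d$. By Lemma B.2a, the vector $\mathbb E_gh$ is within Euclidean distance $O(Ld^{-1/4})$ of $\sigma\sqrt d\,m(\tau)\mathbf 1$. Uniformly in $v$, it follows that
$$\mathbb E_g(v\cdot z)=\sigma s\,(u-1/\mu+o(1))+o(1),\qquad\operatorname{Var}_g(v\cdot h)\le K_1u. \tag{6}$$
The constant $K_1$ does not depend on the compact set. The centered part of $v\cdot z$ is $v\cdot x^\perp+v\cdot(h-\mathbb E_gh)$, which has variance at most $2+2K_1u$.

Put $c_1=\Pr(\mathcal N(0,3/4)<-\sigma/\mu-3)$, and fix $0<\delta\le\min\{1/(2\mu),\,c_1/(2K_1)\}$. There are three cases.

1. **$-1\le s\le L/2$.** Take $u\in[\delta/2,\delta]$. The mean in (6) is at most $\sigma/\mu+1$. The Gaussian $v\cdot x^\perp$ has variance at least $3/4$, so it is below $-\sigma/\mu-3$ with probability at least $c_1$. By Chebyshev's inequality, $v\cdot(h-\mathbb E_gh)>1$ with probability at most $c_1/2$. Hence $\Pr_g(v\cdot z<0)\ge c_1/2$.

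2. **$s>L/2$.** Take the same levels. The mean is at most $-cL$ and the variance is bounded. Hence $\Pr_g(v\cdot z<0)\ge1/2$.

3. **$s<-1$.** Take $u\in[U,2U]$ for a large constant $U\ge4/\mu$. The mean is at most $-\sigma U/2$, and the variance is at most $2+4K_1U$. For $U$ large enough, $\Pr_g(v\cdot z<0)\ge1/2$.

Let $E=\{u\le2U\}$. By Lemma B.1a, both ranges of levels and the event $E$ have probability of order $q$. On both ranges, $\Pr_g(h_j>0)=o(1)$. Thus there is a constant $\gamma>0$ such that
$$\Pr(x\in E,\ h_j=0,\ v\cdot z<0)\ge\gamma\Pr(E)$$
for all $j$ and all unit $v$.

Apply Lemma C.2 for each $j$, with $n\ge Kn_*$, and take a union bound. With high probability, for every $j$ and every $v\ne0$, some sample has $h_j=0$ and $v\cdot z<0$. That sample violates (2). Therefore $\mathcal S_n=\{B^{-1}\}$. ∎

## D Stacked Units

Call a nonzero vector $r$ *$\gamma$-aligned* if $\mathbf 1\cdot r\ge\gamma\|r\|$.

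**Lemma D.1 (alignment persists).** *Let $r$ be fixed and $\gamma$-aligned. Let $0<\theta\le1/4$ with $\theta\mu\gamma\ge1$, and let $W$ have i.i.d. entries from the weight law. With probability at least $1-2de^{-c\theta^2\gamma^2}$,*
$$Wr>0,\qquad r+(Wr)^+=\mu(\mathbf 1\cdot r)(\mathbf 1+\zeta),\qquad\|\zeta\|_\infty\le2\theta.$$
*In particular, the output is $(\sqrt d/3)$-aligned.*

*Proof.* Put $t=\mu\,\mathbf 1\cdot r$. By the subgaussian tail bound, all coordinates of $Wr$ are within $\theta t$ of $t$ with the stated probability. Also $\|r\|_\infty\le\|r\|\le t/(\mu\gamma)\le\theta t$. Finally, $\mathbf 1+\zeta$ has coordinate sum at least $d/2$ and norm at most $3\sqrt d/2$. ∎

### D.1 Lower Bounds

**Proof of Lemma 5.3.** By conditioning on its internal randomness, we may assume that the estimator is deterministic. Put $N=I+W$, so that $y^{(i)}=B\max(s^{(i)},Ns^{(i)})$ with a coordinatewise maximum. Define
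$$\mathcal O=\Big(BN,\ (y^{(i)})_{i\in\mathcal I}\Big).$$
If $Ws^{(i)}\ge0$ for all $i\notin\mathcal I$, then the remaining labels are $BNs^{(i)}$. On that event, $\hat C$ equals a fixed function $\tilde C(\mathcal O)$. It suffices to bound $\Pr(\operatorname{err}(\tilde C(\mathcal O))\le\varepsilon)$ for a small constant $\varepsilon\le1/6$.

*Step 1: change of measure.* Let $\mathbb Q$ be the law under which $N$ has i.i.d. standard Gaussian entries and $B$ is independent with its original law. Under the true law, $\|N\|_F^2\le Kd^2$ with high probability. On that set, the true density of $N$ is at most $e^{K_2d^2}$ times its density under $\mathbb Q$, because the weight density is bounded. Hence
$$\Pr\big(\operatorname{err}(\tilde C(\mathcal O))\le\varepsilon\big)\le o(1)+e^{K_2d^2}\,\mathbb Q\big(\operatorname{err}(\tilde C(\mathcal O))\le\varepsilon\big). \tag{7}$$

*Step 2: invariance.* Work under $\mathbb Q$. Let $J$ be the orthogonal projection onto the span of $\{s^{(i)}:i\in\mathcal I\}$, and condition on $NJ$. This fixes the subspace
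$$V=\operatorname{span}\{Ns^{(i)},\ \max(s^{(i)},Ns^{(i)}):i\in\mathcal I\},\qquad\dim V\le d/2.$$
Let $M$ be an independent, uniformly random orthogonal map that fixes $V$ pointwise.

The columns of $NJ$ lie in $V$. The matrix $N(I-J)$ is independent of $NJ$, and its law is invariant under left rotations. Therefore $(MN,BM^\top)$ has the same conditional law as $(N,B)$. The two pairs also give the same value of $\mathcal O$.

Since $\|\tilde CBM^\top-I\|_F=\|\tilde CB-M\|_F$, and $M$ is conditionally independent of $\tilde C(\mathcal O)B$, the conditional probability of success is at most
$$\sup_{D\in\mathbb R^{d\times d}}\Pr\big(\|M-D\|_F\le\varepsilon\sqrt d\big). \tag{8}$$

*Step 3: small balls.* Choose orthonormal vectors $f_1,\dots,f_k\in V^\perp$ with $k=\lfloor d/4\rfloor$. On the event in (8), at most $d/9$ indices have $\|(M-D)f_i\|>3\varepsilon$. So at least $d/8$ indices have $\|(M-D)f_i\|\le3\varepsilon$.

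Given $Mf_1,\dots,Mf_{i-1}$, the vector $Mf_i$ is uniform on a unit sphere of dimension $\nu\ge d/4$. A ball of radius $3\varepsilon$ meets this sphere inside a cap of chordal radius $6\varepsilon$. Such a cap has measure at most $(6\varepsilon)^\nu$. A union bound over sets of indices shows that (8) is at most $2^d(6\varepsilon)^{d^2/32}$.

For a small enough constant $\varepsilon=\varepsilon_0$, the right side of (7) is $o(1)$. ∎

**Proof of Theorem 5.1.** We may assume that $n\le n_*$. For a large constant $\Gamma$, put
$$\mathcal I=\{i:\ \mathbf 1\cdot z^{(i)}\le\Gamma L\|z^{(i)}\|\}.$$
By Lemma B.3c and Markov's inequality,
$$\Pr(|\mathcal I|>d/4)\lesssim nq/d\asymp n/n_*.$$

For each $i\notin\mathcal I$, apply Lemma D.1 successively to $A_2,\dots,A_T$, with $\gamma=\Gamma L$ and $\theta=1/4$. Each matrix is independent of its inputs and of $\mathcal I$. The total failure probability is at most $2nTd\,e^{-c\Gamma^2L^2}$, which is $o(1)$ for large $\Gamma$. Thus, with high probability, $A_Tr_{T-1}^{(i)}>0$ for all $i\notin\mathcal I$.

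Now condition on the inputs and on $A_1,\dots,A_{T-1}$. This fixes $\mathcal I$ and the vectors $s^{(i)}=r_{T-1}^{(i)}$. When $|\mathcal I|\le d/4$, apply Lemma 5.3 with $W=A_T$. Adding the three probability bounds proves the theorem. ∎

**Proof of Theorem 5.4.** a) Here $\mathbb E(\mathbf 1\cdot z)=d/\sqrt{2\pi}$ and $\|z\|\le2\|x\|$. By Gaussian concentration, $\mathbf 1\cdot z\ge d/4$ and $\|z\|\le4\sqrt d$, except with probability $e^{-c'd}$. Such a vector is $(\sqrt d/16)$-aligned.

If $n\le e^{cd}$ for a small enough $c$, Lemma D.1 and a union bound give $A_2z^{(i)}>0$ for all $i$ with high probability. Apply Lemma 5.3 with $\mathcal I=\emptyset$.

b) Put $\mathcal I=\{i:x^{(i)}\le0\}$. Its size is binomial with mean at most $d/8$, so $|\mathcal I|\le d/4$ with high probability.

All entries of $A_2$ are positive almost surely. For $i\notin\mathcal I$, the vector
$$A_2z^{(i)}=A_2x^{(i)}+\lambda A_2(\Pi x^{(i)})^+$$
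is therefore positive for all large $\lambda$. Choose a deterministic $\lambda(d)$ so that this holds for all such $i\le d2^d/8$ with probability at least $1-1/d$. Apply Lemma 5.3. ∎

### D.2 Upper Bound

**Proof of Theorem 5.2.** Samples that activate no neuron confine each row of $CB-I$ to a cone. One high sample then bounds its length.

*Step 1: inactive samples.* Fix regular $A_1,\dots,A_T$. For a small constant $\delta$, put
$$E=\{\delta/2\le uL^2\le\delta\},\qquad E'=\{x\in E:\ A_lx\le0\text{ for all }l\}.$$
On $E'$ we have $r_T=x$. Lemma B.1a gives $\Pr(E)\asymp qL^{-2\beta}$, and $\tau\sim L$ on $E$. Applying Lemma B.2a to each matrix gives $\Pr_g(x\notin E')\le2T\delta$ on $E$.

Let $v$ be a unit vector with $\bar v\ge-1/L$, and write $v\cdot x=g\bar v+v\cdot x^\perp$. On $E$ we have $g<0$.

- If $\bar v>0$, then $\Pr_g(v\cdot x<0)\ge1/2$.
- If $-1/L\le\bar v\le0$, then $g\bar v\le2\sqrt\beta$, and $v\cdot x^\perp$ has variance at least $3/4$.

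In both cases $\Pr_g(v\cdot x<0)\ge c_2$, where $c_2>0$ does not depend on $\delta$. Choose $\delta=c_2/(4T)$.

Lemma C.2 applies with $\gamma=c_2/2$ once $n\ge KdL^{2\beta}/q$, and this quantity is of order $n_*(\log d)^{\alpha-1}$. With high probability, every such $v$ then violates (2) on a sample in $E'$. Hence every row $v$ of $CB-I$, for every $C\in\mathcal S_n$, satisfies
$$\mathbf 1\cdot v\le-\sqrt d\,\|v\|/L. \tag{9}$$

*Step 2: one high sample.* Now fix only a regular $A_1$. If $0\le g\le1$, then $u\asymp d/L^2$. By parts b) and c) of Lemma B.2 and Markov's inequality, a sample satisfies the following with probability bounded below:
$$\|x\|\le3\sqrt d,\qquad\mathbf 1\cdot z\ge d,\qquad z\text{ is }d^{1/5}\text{-aligned}.$$
With high probability such a sample exists. Choose the first one. It is independent of $A_2,\dots,A_T$.

Apply Lemma D.1 to these matrices with $\gamma=d^{1/5}$ and $\theta=1/(4L)$. With high probability,
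$$r_T=t(\mathbf 1+\zeta),\qquad\|\zeta\|_\infty\le\frac1{2L},\qquad t=\mu\,\mathbf 1\cdot r_{T-1}\ge\mu d\ge\|x\|_\infty.$$
Divide constraint (2) for this sample by $t$, and use (9):
$$-3\le v\cdot(\mathbf 1+\zeta)\le-\frac{\sqrt d\,\|v\|}{L}+\frac{\sqrt d\,\|v\|}{2L}.$$
Thus every row of $CB-I$ has norm at most $6L/\sqrt d$. It follows that $\operatorname{err}(C)\le9\sqrt{(\log d)/d}$. ∎
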